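# Nearly Instance-Optimal Budgeted Prediction Over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

In budgeted prediction, a learner competes with the best of $N$ experts of total cost $C$ but can spend only $B$ per round on queries. The worst-case regret is about $\sqrt{(C/B)T}$, yet a particular pool of experts can be much easier. We determine, up to a factor $O(\log^2 N)$, the optimal regret of a learner that is told how often each loss vector may occur, and we give one algorithm that attains it without being told. The result assumes oblivious losses from a finite set, a slack of order $\sqrt{T\log T}$ rounds, and that the followed expert is not charged to the budget. The horizon must exceed a polynomial in the number of possible observations, which is exponential in the number of experts affordable at once. For two queries and binary advice with arbitrary labels, the optimal regret is the square root of the weight of the experts' minimum spanning tree, up to logarithms. For real losses and costs at most $B/10$, we give a polynomial-time algorithm that stays within the budget and adapts to the pool's unknown covering numbers.

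## 1 Introduction

A system that predicts in real time may hold many trained models and be able to run only a few of them on each input. Amin, Kale, Tesauro and Turaga [1] model this as learning from $N$ experts of total cost $C$ with a per-round budget $B$. Their algorithm BEXP has regret $O(\sqrt{(C/B)T\log N})$, and they prove a lower bound of $\Omega(\sqrt{(C/B)T})$.

That lower bound uses mutually independent experts, whereas real pools are redundant. The experiments of [1], for instance, use 29 parameter settings of three learning methods. A cheap model may track an expensive one, and a few models may together determine the rest. Indeed, [1] remarks that some ways of grouping experts could be more informative than others, though its bound does not reflect this. We ask what a budget costs *for the pool at hand*, and whether a learner can pay only that price without knowing what structure to look for.

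We compare against a learner that knows the structure. A *histogram* assigns a nonnegative mass to each possible loss vector. A *stream* is a sequence of at most $T$ independent random loss vectors, not necessarily identically distributed, and its histogram records the expected number of occurrences of each vector. Every deterministic sequence is a stream. For a histogram $\rho$, define

$$\mathfrak R(\rho):=\max_{n\le T}\ \inf_{\text{algorithms}}\ \sup_{\substack{\text{streams of length } n\\ \text{with histogram}\ \le\ \rho}}\mathbb E[\mathrm{Regret}_n].$$

The algorithm in this definition is designed for $\rho$, so it knows every dependence among the experts that $\rho$ expresses.

Let $U$ be the uniform distribution on loss vectors. Let $K$ be the number of possible observations, each consisting of an affordable set and the losses on it. Section 3 defines a quantity $V(\rho)$. Informally, it is the variance of the best affordable unbiased comparison of the leading experts, on the hardest part of $\rho$.

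**Theorem 1** *Suppose that losses lie in a finite set $Y\subseteq[0,1]$ containing $0$ and $1$, that the followed expert is not charged to the budget, and that $T\ge3$ satisfies $\lambda:=K^{11}\sqrt{T\ln T}\le T$. Then for every histogram $\rho\ge\lambda U$ of total mass at most $2T$,*

$$\tfrac1{800}\sqrt{V(\rho)}\ \le\ \mathfrak R(\rho)\ \le\ O(\log^2N)\sqrt{V(\rho)}.$$

*A single algorithm, which is not given $\rho$, attains the upper bound. In particular, on every sequence of length at most $T$, with histogram $\hat\mu$, its expected regret is $O(\log^2N)\cdot\mathfrak R(\hat\mu+\lambda U)$.*

Throughout, $O(\cdot)$ hides absolute constants. Up to the factor $O(\log^2N)$ and the slack $\lambda U$, the algorithm inherits every achievable regret bound that is a monotone concave function of the histogram (Corollary 1).

Two further results show the size of the gain over $\sqrt{(C/B)T}$. With two queries, binary advice and arbitrary labels, $V$ is the weight of the experts' minimum spanning tree under disagreement counts, up to logarithms (Theorem 5). For real losses and costs at most $B/10$, a polynomial-time algorithm replaces $\sqrt C$ in the leading term by $\int_0^1\sqrt{C(r)}\,dr$, where $C(r)$ is the cost of the cheapest $r$-net of the pool (Theorem 3).

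Theorem 1 has three limitations. First, in the protocol of [1] our algorithm needs budget $B$ plus the cost of one expert. Second, the benchmark ignores the order of the rounds. Third, $K$ is polynomial in $N$ only when a bounded number of experts is affordable at once. Section 8.2 shows that $K^{11}$ cannot in general be replaced by a polynomial in $N$.

## 2 Related work

The worst-case rates are due to Seldin et al. [19] for equal costs and to [1] for general costs. Later work treats one kind of easy data at a time. The closest is that of Thune and Seldin [21], who use two queries to obtain regret $O(\varepsilon\sqrt{NT\log N})$, plus a lower-order term, when each round's losses lie within an unknown range $\varepsilon$. Bubeck et al. [7] treat sparse and low-variation bandit losses. A graph [9], a similarity tree [11] or an order on the actions [24] can be exploited when it is supplied to the learner. Saad et al. [16] adapt to unknown covariances in stochastic best-arm identification. Theorem 1 fixes no kind of structure in advance, and its lower bound holds separately for each histogram.

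Saad and Blanchard [15] obtain constant regret by averaging experts under exp-concave losses, which our protocol does not allow. Banerjee et al. [4] study a different, full-information notion of instance optimality, namely matching the better of follow-the-leader and a worst-case bound.

Several of our ingredients are known:

- Choosing the loss estimator by convex optimization appears in exploration by optimisation [14], where the objective is a worst case over outcomes. Learning sampling probabilities online appears in [6].
- Optimal combinations of jointly evaluated models appear in multilevel Monte Carlo [12, 18] and in estimation from incomplete data [5].
- The duality between unbiased estimation and Fisher information is classical [22].
- We use the Prod algorithm [8], online gradient descent [23], a load-balancing potential [2] in the manner of Kesselheim and Singla [13], and the asymmetric prior of Sani et al. [17].

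Our contribution is to identify $V$ and to show that, under the assumptions of Theorem 1, it governs the regret on unknown and adversarially ordered data.

## 3 Preliminaries

The set $\mathcal H$ contains $N\ge2$ experts with costs $0<c_h\le B$ and total cost $C\ge B$. Let $\mathcal S$ be the family of nonempty sets of cost at most $B$, which we call *affordable*. Loss vectors lie in $\mathcal X=Y^N$, and $K=\sum_{S\in\mathcal S}|Y|^{|S|}$. Note that $K\ge N|Y|\ge 2N\ge4$.

In round $t$ the learner picks an expert $h_t$ and a set $S_t\in\mathcal S$. It then suffers $\ell_t(h_t)$ and observes $\ell_t$ on $S_t$. The losses do not depend on its choices, and

$$\mathrm{Regret}_n:=\sum_{t\le n}\ell_t(h_t)-\min_h\sum_{t\le n}\ell_t(h).$$

This separates exploration from exploitation, as in [3]. The protocol of [1] also requires $h_t\in S_t$. Our lower bound therefore holds there with budget $B$, and the algorithm of Theorem 1 runs there with budget $B+\max_hc_h$.

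For $\mu:\mathcal X\to\mathbb R$, write $\mu_S$ for its marginal on $Y^S$ and $\mu[h]=\sum_x\mu(x)x(h)$. For a histogram, $\|\mu\|$ is its total mass. Expert $h$ *trails* in $\mu$ by $\mu[h]-\min_g\mu[g]$, and $\mathrm{Lead}(\mu)$ is the set of experts that trail by zero.

A *scheme* $\sigma=(q,\phi)$ consists of positive *rates* $q(S)$, $S\in\mathcal S$, that sum to one, and of tables $\phi_{S,h}:Y^S\to\mathbb R$. We write $\phi_{S,h}(x)$ for $\phi_{S,h}(x_S)$ and require that, for every $x\in\mathcal X$,

$$\sum_{S}\phi_{S,h}(x)-x(h)\quad\text{does not depend on }h.\tag{1}$$

If $S$ is drawn from $q$, then $\phi_{S,h}(x)/q(S)$ estimates $x(h)$ without bias, up to a shift common to all experts. Its second moment is

$$v_\sigma(x,h):=\sum_S\frac{\phi_{S,h}(x)^2}{q(S)},\qquad\text{and we put}\quad v_\sigma(\mu,h):=\sum_x\mu(x)v_\sigma(x,h).$$

These functions are convex in $\sigma$. Define

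$$\Gamma(\mu,A):=\inf_\sigma\max_{h\in A}v_\sigma(\mu,h),\qquad V(\rho):=\sup_{0\le\mu\le\rho}\Gamma(\mu,\mathrm{Lead}(\mu)).$$

The function $\Gamma$ is positively homogeneous in $\mu$ and nondecreasing in both arguments. Allowing rate zero on sets whose tables vanish does not change the infimum.

## 4 Algorithm

The algorithm learns which scheme to use while it learns which expert to follow. Because (1) holds for every loss vector, a poor scheme adds variance but no bias.

The inner procedure, CORE, competes with a shrinking set of active experts. It keeps two weights for each expert. The weight $w(h)$ is large when $h$ has predicted well, and $u(h)$ is large when the estimates for $h$ have been noisy. The scheme is updated by gradient descent on the $u$-weighted second moment. Let $\Sigma_F$ be the compact convex set of schemes with all rates at least $1/(2K)$ and all table entries in $[-F,F]$. For $F\ge1$ it contains the scheme with uniform rates that estimates each expert from its own singleton.

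---
**Algorithm 1** CORE.

**Require:** $T$, and nonempty sets $A_1\supseteq A_2\supseteq\cdots$, with $A_t$ given before round $t$.

**for** epochs $j=0,1,2,\dots$ **do**

Set $F=2^j$, $W=K^9F^2\sqrt T$, $\eta=W^{-1/2}$, $w\equiv1/N$ and $u\equiv1$. Start from any scheme in $\Sigma_F$.

**while** $\sum_{h\in\mathcal H}u(h)<2N$, play the next round $t$ with the current scheme $\sigma_t=(q_t,\phi^t)$:

1. Let $p_t$ be the distribution on $A_t$ proportional to $w$.
2. Query $S_t\sim q_t$ and let $X_S=\mathbf I[S=S_t]$. For $\sigma=(q,\phi)\in\Sigma_F$, define
$$\hat\ell_t(h)=\sum_S\frac{X_S}{q_t(S)}\phi^t_{S,h}(\ell_t),\qquad \hat v_t(\sigma,h)=\sum_S\frac{X_S}{q_t(S)}\cdot\frac{\phi_{S,h}(\ell_t)^2}{q(S)}.$$
3. Take a projected gradient step in $\Sigma_F$ on $G_t(\sigma)=\sum_{h\in A_t}u(h)\hat v_t(\sigma,h)$. Use coordinates $(q,\phi/F)$ and step size $1/(5K^4F^2\sqrt T)$.
4. For $h\in A_t$, multiply $w(h)$ by $1-\eta\hat\ell_t(h)$ and $u(h)$ by $1+\hat v_t(\sigma_t,h)/(16W)$.

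---

The outer procedure deactivates experts that fall far behind. Such an expert may still win in the end. In that case it is beaten by a policy that switches to it at the right moment, and a crude guarantee against those policies suffices. Put $\Delta:=K\sqrt{T\ln(KT)}$. Since $\ln(KT)\le K\ln T$, we have $18K\Delta\le\lambda$.

---
**Algorithm 2** Universal Budgeted Experts (UBEXP).

Let $A_1=\mathcal H$ and $\gamma=\Delta/(K^2T)$. Policy $\pi_0$ follows an expert drawn from $p_t$, computed from $A_t$ and CORE's current weights. It has initial weight $1-1/T$. For $g,h\in\mathcal H$ and $1\le s\le T$, policy $(g,s,h)$ follows $g$ through round $s$ and $h$ afterwards. It has initial weight $1/(NT)^2$.

**for** $t=1,2,\dots$ **do**

1. Draw a policy in proportion to the weights and follow it.
2. Toss a fair coin. On heads, advance CORE by one round and put $\tilde\ell_t=0$. On tails, *audit* a uniformly random expert $g$: query it, and put $\tilde\ell_t(h)=2N\ell_t(h)\mathbf I[h=g]$.
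3. Multiply the weight of each policy $\pi\ne\pi_0$ by $1-\gamma(\tilde\ell_t(\pi)-\langle p_t,\tilde\ell_t\rangle)$, where $\tilde\ell_t(\pi)$ is the estimate for the expert that $\pi$ follows.
4. Obtain $A_{t+1}$ from $A_t$ by removing every $h$ with $\sum_{s\le t}\tilde\ell_s(h)>\min_{g\in\mathcal H}\sum_{s\le t}\tilde\ell_s(g)+5\Delta$. If this would empty the set, remove nobody.

---

## 5 Analysis

The first lemma is the bound for Prod [8], with removals allowed.

**Lemma 1** *Let $w_1$ be a probability vector, and let $p_t$ be proportional to $w_t$ on nested sets $A_t$. For $h\in A_t$, let $w_{t+1}(h)=w_t(h)(1-\eta g_t(h))$ with $|\eta g_t(h)|\le\frac12$. Then for $h\in A_n$,*

$$\sum_{t\le n}\big(\langle p_t,g_t\rangle-g_t(h)\big)\le\frac{\ln(1/w_1(h))}{\eta}+\eta\sum_{t\le n}g_t(h)^2.$$

Proof: Round $t$ multiplies the total active weight by $1-\eta\langle p_t,g_t\rangle$, and removals only decrease it. Hence $\ln w_{n+1}(h)\le-\eta\sum_t\langle p_t,g_t\rangle$. Now apply $\ln(1-y)\ge-y-y^2$, valid for $|y|\le\frac12$, to the left side. □

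The next three lemmas concern CORE, run for at most $T$ rounds on fixed losses and fixed sets $A_t$. Let $h^\star$ belong to all these sets, and put $r_t=\langle p_t,\ell_t\rangle-\ell_t(h^\star)$. Write $\mathbb E_t$ for expectation given the past. By construction,

$$\mathbb E_t[\langle p_t,\hat\ell_t\rangle-\hat\ell_t(h^\star)]=r_t,\qquad \mathbb E_t[\hat v_t(\sigma,h)]=v_\sigma(\ell_t,h),\tag{2}$$

$$\mathbb E_t[\hat\ell_t(h)^2]=v_{\sigma_t}(\ell_t,h).\tag{3}$$

We bound each sum over $S$ by $K$ times its largest term. This is wasteful, but it lets us reuse the proofs in Section 6. It gives $|\hat\ell_t(h)|\le2K^2F\le1/(2\eta)$ and $0\le\hat v_t(\sigma,h)\le4K^3F^2\le W$.

**Lemma 2** *Given the history at the start of an epoch, the expected sum of $r_t$ over the epoch is at most $33\sqrt W\ln(4N)$.*

Proof: Before the epoch's last update we have $u(h^\star)<2N$, and an update at most doubles it. Since $\ln(1+y)\ge y/2$ on $[0,1]$, it follows that $\sum_t\hat v_t(\sigma_t,h^\star)\le32W\ln(4N)$.

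Whether round $t$ belongs to the epoch is determined by the past. We can therefore take expectations in Lemma 1 using (2) and (3). This gives the bound $(\ln N)/\eta+32\eta W\ln(4N)$. □

For $F_*\ge1$, a *$(V_*,F_*)$-benchmark* is a fixed sequence of schemes $\sigma_t^*\in\Sigma_{F_*}$ that changes at most $N-1$ times and satisfies

$$\sum_{t:\,h\in A_t}v_{\sigma^*_t}(\ell_t,h)\le V_*\quad\text{for every }h\in\mathcal H.$$

**Lemma 3** *Suppose a $(V_*,F_*)$-benchmark exists. Given the history at its start, an epoch with $W\ge V_*$ and $F\ge F_*$ is followed by another with probability at most $1/3$.*

Proof: In the coordinates $(q,\phi/F)$, the diameter of $\Sigma_F$ is at most $\sqrt{K+4NK}\le2K$. Each term of $\hat v_t(\cdot,h)$ has gradient norm at most $8K^2F^2+8K^3F^2\le10K^3F^2$. As $\sum_hu(h)<2N\le K$, we get $\|\nabla G_t\|\le10K^5F^2$.

With diameter bound $D$, gradient bound $G$ and step $D/(G\sqrt T)$, gradient descent has regret at most $DG\sqrt T$ on every interval of at most $T$ rounds [23]. Summing over the at most $N$ intervals on which the benchmark is constant,

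$$\sum_tG_t(\sigma_t)\le\sum_tG_t(\sigma_t^*)+20NK^6F^2\sqrt T\le\sum_tG_t(\sigma_t^*)+W,$$

where sums run over the epoch.

Let $Z_h=\sum_{t:h\in A_t}\hat v_t(\sigma^*_t,h)$. The weights $u(h)$ never decrease, and their sum is below $2N$ at the start of the last round. Hence $\sum_tG_t(\sigma^*_t)\le2N\max_hZ_h$. By (2), $Z_h\le W+M_h$, where $M_h$ is a sum of at most $T$ martingale differences bounded by $4K^3F^2$. Therefore

$$\mathbb E\max_hZ_h\le W+\Big(\sum_h\mathbb EM_h^2\Big)^{1/2}\le W+4K^3F^2\sqrt{NT}\le2W.$$

The increase of $\sum_hu(h)$ over the epoch equals $\sum_tG_t(\sigma_t)/(16W)$, so its expectation is at most $(4N+1)/16\le N/3$. A new epoch requires an increase of $N$, and Markov's inequality finishes the proof. □

**Lemma 4** *If a $(V_*,F_*)$-benchmark exists, then $\mathbb E\sum_tr_t\le264\ln(4N)\sqrt{W_*}$, where $W_*=\max\{V_*,K^9F_*^2\sqrt T\}$.*

Proof: Let $j$ be the first epoch whose parameter $W_j$ is at least $W_*$. Then $W_j\le4W_*$ and $2^j\ge F_*$. By Lemma 3, epoch $j+i$ is reached with probability at most $3^{-i}$. Lemma 2 bounds the total by

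$$33\ln(4N)\sqrt{W_j}\Big(\sum_{i\ge1}2^{-i}+\sum_{i\ge0}(2/3)^i\Big)=132\ln(4N)\sqrt{W_j}.\qquad\square$$

It remains to construct a benchmark. Fix $\rho$ as in Theorem 1 and write $V=V(\rho)$.

By (1) and Cauchy–Schwarz, $(x(g)-x(h))^2\le2v_\sigma(x,g)+2v_\sigma(x,h)$. For $g\ne h$, the left side has mean at least $2/|Y|^2$ under $U$. All experts lead in $\lambda U$, so

$$V\ge\Gamma(\lambda U,\mathcal H)\ge\lambda/K^2\ge1.\tag{4}$$

The next lemma uses the slack $\lambda U$ both to turn near ties into exact ties and to bound the tables.

**Lemma 5** *Let $\hat\mu$ and $\mu\le\rho$ be histograms whose affordable marginals differ by at most $\Delta/K$ in every entry. Suppose every member of $A$ trails by at most $8\Delta$ in $\hat\mu$. Then some scheme with rates at least $1/(2K)$ satisfies, for all $h\in A$ and $S\in\mathcal S$,*

$$v_\sigma(\hat\mu,h)\le6V\qquad\text{and}\qquad\|\phi_{S,h}\|_\infty^2\le12KV/\lambda.$$

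Proof: We have $|\hat\mu[h]-\mu[h]|\le|Y|\Delta/K\le\Delta/2$ for all $h$. So each $h\in A$ trails in $\mu$ by some $d_h\le9\Delta$. Let $\chi(y)=\mathbf I[y=1]-\mathbf I[y=0]$ and define

$$\nu(x)=U(x)\Big(\lambda-|Y|\sum_{h\in A}d_h\,\chi(x(h))\Big).$$

Since $9N|Y|\Delta\le\lambda/2$, we have $\lambda U/2\le\nu\le3\lambda U/2$. Also $\nu[h]=\lambda U[h]-d_h$ for $h\in A$, and $\nu[h]=\lambda U[h]$ otherwise. Thus $\mu'=\mu+\nu$ satisfies $A\subseteq\mathrm{Lead}(\mu')$ and $\mu'\le\frac52\rho$, which gives $\Gamma(\mu',A)\le\frac52V$.

Take a scheme of value at most $3V$ and average its rates with the uniform rates. The result has $v_\sigma(\mu',h)\le6V$ on $A$. Both claims now follow from

$$\mu'_S(z)\ge\mu_S(z)+\frac{\lambda}{2K}\ge\max\Big\{\hat\mu_S(z),\frac{\lambda}{2K}\Big\}.\qquad\square$$

Lemma 5 supplies a different scheme for each active set. Averaging all of them could lose a factor $N$, so we arrange that each round and each expert involve only logarithmically many. Let $\hat\mu_t$ be the realized histogram of the first $t$ rounds, and let $J=\lfloor\log_2N\rfloor+1$.

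**Lemma 6** *Let the sets $A_t$ be nested and contain $h^\star$. Suppose the hypotheses of Lemma 5 hold for $(\hat\mu_t,A_t)$ for every $t$. Then there is a $(24J^2V,F_*)$-benchmark with $F_*^2=48K^2V/\lambda$.*

Proof: Let $A^1\supsetneq\dots\supsetneq A^m$ be the distinct active sets, so $m\le N$. Phase $k$ consists of the rounds with active set $A^k$. Let $\sigma^k=(q^k,\phi^k)$ be the scheme given by Lemma 5 at the last round of phase $k$. Let $m(h)$ be the last phase in which $h$ is active.

For $i\le j$, let $k(i,j)$ be the unique integer in $[i,j]$ divisible by the largest power of two. If that power is $2^a$, then $k(i,j)$ is both the first multiple of $2^a$ that is at least $i$ and the last that is at most $j$. Hence $k(i,j)$ takes at most $J$ values when either argument is fixed.

In phase $i$, use as rates the average of $q^k$ over the distinct values $k=k(i,j)$ with $i\le j\le m$. For an active expert $h$, use the tables

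$$\phi_{S,h}=\phi^k_{S,h}-\phi^k_{S,h^\star},\qquad k=k(i,m(h)).$$

For an inactive $h$, use the singletons $\{h\}$ and $\{h^\star\}$. In both cases the tables sum to $x(h)-x(h^\star)$, so (1) holds. Since $k\le m(h)$, both $h$ and $h^\star$ lie in $A^k$. By Lemma 5 and (4), $F_*\ge1$ and the scheme lies in $\Sigma_{F_*}$.

Fix $h$ and a value $k$. The phases $i$ with $k(i,m(h))=k$ all satisfy $i\le k$, and their rates are at least $q^k/J$. Together they contribute at most $J(2\cdot6V+2\cdot6V)=24JV$ to the sum for $h$. At most $J$ values of $k$ occur. □

We can now bound the regret.

**Theorem 2** *Under the assumptions of Theorem 1, UBEXP has expected regret $O(\log^2N)\sqrt{V(\rho)}$ on every stream with histogram at most $\rho$.*

Proof: Let $\mu_t=\mathbb E\hat\mu_t\le\rho$. By Hoeffding's inequality and a union bound, the affordable marginals of $\hat\mu_t$ and $\mu_t$ agree within $\Delta/K$ for all $t$, except with probability $2/(KT)$. The exception contributes at most 1 to the regret. Fix a realization outside it, and let $h^\star$ be its best expert.

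Apply Lemma 1 to the policies, with losses measured relative to $\pi_0$. These estimated losses are unbiased, lie in $[-K,K]$, and vanish for $\pi_0$. The assumption $\lambda\le T$ gives $\gamma K\le\frac12$ and $2/(\gamma T)\le1$. So the expected regret to $\pi_0$ is at most 1, and the expected regret to any other policy is at most

$$\frac{2\ln(NT)}{\gamma}+\gamma K^2T\le3\Delta.$$

Suppose that at some time $s$, the expert $h^\star$ is at least $3\Delta$ behind an expert $g$. Then policy $(g,s,h^\star)$ beats $h^\star$ by $3\Delta$, and the expected regret is at most zero.

Otherwise $h^\star$ always trails by less than $3\Delta$. The coin of round $t$ is independent of $p_t$, so

$$\mathbb E[\mathrm{Regret}]\le1+\mathbb E\sum_tr_t=1+2\,\mathbb E\sum_{t:\ \text{heads}}r_t.$$

By Hoeffding's inequality, every cumulative sum of $\tilde\ell_t(h)$ is within $\Delta$ of its mean, except with probability $1/(KT)$. This exception again contributes at most 1.

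Condition on an outcome of all coins and audits outside the exception. The sets $A_t$ and the rounds given to CORE are now fixed, and CORE's own randomness is unaffected. The expert $h^\star$ never meets the removal condition. Every member of $A_t$ therefore passed the test after round $t-1$, and so trails by at most $7\Delta+1\le8\Delta$ in $\hat\mu_t$.

Lemma 6 gives a benchmark, which remains one when restricted to CORE's rounds. Since $K^9F_*^2\sqrt T\le48V\le24J^2V$, Lemma 4 yields

$$\mathbb E[\mathrm{Regret}]\le3+528\,J\ln(4N)\sqrt{24V}.\qquad\square$$

## 6 Extensions

**Inheriting other guarantees.** A data-dependent bound proved for any algorithm transfers to UBEXP in the following sense.

**Corollary 1** *Under the assumptions of Theorem 1, let $\Phi$ be a nondecreasing concave function of histograms. Suppose that for each $n\le T$, some algorithm has expected regret at most $\Phi(\hat\mu)$ on every sequence of length $n$, where $\hat\mu$ is the sequence's histogram. Then UBEXP has expected regret $O(\log^2N)\,\Phi(\hat\mu+\lambda U)$ on every such sequence.*

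Proof: Jensen's inequality and monotonicity give $\mathfrak R(\rho)\le\Phi(\rho)$. Apply Theorem 1. □

**Polynomial time for large budgets.** Restricting CORE to pairwise differences removes the finite alphabet, the extra query and the exponential dependence on the budget. For losses in $[0,1]$, let

$$d(g,h)^2=\frac1T\sum_{t\le T}(\ell_t(g)-\ell_t(h))^2.$$

Let $C(r)$ be the least total cost of a set of experts that comes within distance $r$ of every expert. The learner knows neither $d$ nor $C(r)$.

**Theorem 3** *Suppose losses lie in $[0,1]$ and every $c_h\le B/10$. There is a polynomial-time algorithm that spends at most $B$ per round, including the followed expert, and has expected regret*

$$O\left(\log N\left[\sqrt T\Big(1+\int_0^1\sqrt{C(r)/B}\,dr\Big)+N^9T^{1/4}\right]\right).$$

Proof: *The algorithm.* Run CORE with $A_t=\mathcal H$ and $K=N^2$, starting from the first epoch with $W\ge T$, and follow an expert drawn from $p_t$. Replace $\mathcal S$ by the singletons and pairs, which we call *blocks*, and write $c(S)$ for the cost of a block.

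Let $b_S(x)=x(g)$ if $S=\{g\}$, and $b_S(x)=x(g)-x(g')$ if $S=\{g,g'\}$, with a fixed orientation. Use tables $\phi_{S,h}=\alpha_{S,h}b_S$ and coordinates $(q,\alpha/F)$. The set $\Sigma_F$ is now defined by

$$\sum_S\alpha_{S,h}b_S(x)\equiv x(h),\qquad|\alpha_{S,h}|\le F,\qquad\frac1{2K}\le q(S)\le1,\qquad\sum_Sq(S)c(S)\le\frac B4.$$

This polytope has polynomial size, so the projection takes polynomial time.

The rates no longer need to sum to one, and we query several blocks per round by a grouping in the style of [20]. Sort the blocks by decreasing cost and cut the list greedily into consecutive groups of total rate at most 1. Independently in each group, select at most one block, taking $S$ with probability $q(S)$. Let $X_S$ indicate selection.

Two consecutive groups have total rate above 1. So any block in group $i+2$ costs at most the sum of $q(S)c(S)$ over groups $i$ and $i+1$. The first two groups, the remaining groups and the followed expert therefore cost at most $2B/5+B/2+B/10=B$.

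Equations (2) and all the range, gradient and diameter bounds still hold. By independence across groups, (3) becomes $\mathbb E_t[\hat\ell_t(h)^2]\le1+v_{\sigma_t}(\ell_t,h)$. This adds $\eta T\le\sqrt W$ in Lemma 2. As in Lemma 4, a $(V_*,1)$-benchmark then gives regret

$$O\Big(\log N\,\sqrt{\max\{T,\ V_*,\ N^{18}\sqrt T\}}\Big).$$

*The benchmark.* We use one scheme, built by chaining, with the allocation rule of multilevel Monte Carlo [12]. Let $m=\lceil\log_2N\rceil$ and $\delta_j=2^{-j}$. For $0\le j\le m$, partition the experts into cells around the points of a cheapest $\delta_j$-net, and represent each cell by its cheapest member. Each expert is within $2\delta_j$ of its representative and costs at least as much. The representatives have total cost at most $C_j:=C(\delta_j)$. At level 0 there is a single representative, the root. Let level $m+1$ contain all experts, with $C_{m+1}=C$.

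Link each member of level $j+1$ to its representative at level $j$. These links have total cost at most $2C_{j+1}$. Put

$$a_j=\delta_j\sqrt{C_{j+1}/B},\qquad a=\sum_{j=0}^m a_j,\qquad\theta_j=\min\Big\{1,\frac{a_jB}{16aC_{j+1}}\Big\}.$$

Assign rate $\theta_j$ to these links, $1/10$ to the root singleton, and $1/(2K)$ to every block. Each block keeps the largest rate assigned to it. Then $\sum_Sq(S)c(S)\le B/8+B/100+B/10\le B/4$.

Write $x(h)$ as a telescoping sum along the links from $h$ to the root, with loops erased. The coefficients lie in $\{0,\pm1\}$, and

$$\frac1T\sum_tv_\sigma(\ell_t,h)\le10+\sum_{j=0}^m\frac{4\delta_j^2}{\theta_j}\le16+64a^2.$$

Finally, $a_m\le1$, and $a_j\le4\int_{\delta_{j+2}}^{\delta_{j+1}}\sqrt{C(r)/B}\,dr$ for $j<m$. □

For example, take unit costs and $B=10$. Suppose the experts correspond to unknown points of $[0,1]^2$, and the losses are 1-Lipschitz in these points for the maximum norm. Then $C(r)\le\min\{N,4/r^2\}$, so the leading term of the regret is $O(\sqrt T\log^2N)$. The bound for BEXP is of order $\sqrt{NT\log N}$.

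## 7 Lower Bound

This section completes the proof of Theorem 1. If every scheme has large variance, then duality yields a perturbation that separates the leaders and that no affordable query detects well.

**Theorem 4** *Let losses lie in the finite set $Y$, and let $\rho\ge\lambda U$ and $\|\rho\|\le2T$ for some $\lambda\ge2K\sqrt T$. There is an $n\le T$ such that every algorithm has expected regret at least $\frac1{800}\sqrt{V(\rho)}$ on some i.i.d. stream of length $n$ with histogram at most $\rho$.*

Proof: Choose $\mu^0\le\rho$ whose set of leaders $A$ satisfies $\Gamma(\mu^0,A)\ge V(\rho)/2$. Let $\mu=(\mu^0+\lambda U)/4$. Then $\mathrm{Lead}(\mu)=A$, $1\le\|\mu\|\le T$, and $\Gamma:=\Gamma(\mu,A)\ge V(\rho)/8>0$. Fix $h_0\in A$. For $\nu:\mathcal X\to\mathbb R$, define

$$I_S(\nu)=\sum_{z\in Y^S}\frac{\nu_S(z)^2}{\mu_S(z)}.$$

Lemma 7 below gives a random $\nu$, taking finitely many values, such that:

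- (a) $\sum_x\nu(x)=0$, and $\nu[g]-\nu[h_0]=1$ for some $g\in A$;
- (b) $|\nu(x)|\le K\sqrt{8T/\Gamma}\;U(x)$ for all $x$;
- (c) $\mathbb E_\nu I_S(\nu)\le8/\Gamma$ for every $S\in\mathcal S$.

Let $\varepsilon=\sqrt\Gamma/16$ and $n=\lfloor\|\mu\|\rfloor$. By (b), $|\varepsilon\nu|\le\lambda U/8\le\mu/2$. Hence $Q_0=\mu/\|\mu\|$ and $Q_\pm=(\mu\pm\varepsilon\nu)/\|\mu\|$ are distributions, with $Q_\pm\ge Q_0/2$ and $nQ_\pm\le\rho$.

Let $\mathbf P_0$ and $\mathbf P_\pm$ be the laws of the learner's choices and observations over $n$ i.i.d. rounds from these distributions. By the chain rule and the inequality $\mathrm{KL}\le\chi^2$,

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\pm)\le\frac{2\varepsilon^2}{\|\mu\|}\sum_{t\le n}\mathbb E_0[I_{S_t}(\nu)].$$

The law $\mathbf P_0$ does not depend on $\nu$, so by (c) the right side has mean at most $16\varepsilon^2/\Gamma=1/16$. Pinsker's inequality, Jensen's inequality and the triangle inequality give

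$$\mathbb E_\nu\,d_{\mathrm{TV}}(\mathbf P_+,\mathbf P_-)\le2\sqrt{1/32}\le\tfrac12.$$

Let $\mathrm{gap}_\pm(h)\ge0$ be the amount by which $h$ trails in $Q_\pm$. Compare $h$ with $h_0$ under $Q_+$, and with the expert $g$ from (a) under $Q_-$. Both lead in $\mu$, so for every $h\in\mathcal H$,

$$\|\mu\|\big(\mathrm{gap}_+(h)+\mathrm{gap}_-(h)\big)\ge2\mu[h]-\mu[h_0]-\mu[g]+\varepsilon(\nu[g]-\nu[h_0])\ge\varepsilon.$$

The nonnegative variables $R_\pm=\sum_{t\le n}\mathrm{gap}_\pm(h_t)$ therefore always satisfy $R_++R_-\ge\varepsilon/2$. It follows that

$$\mathbb E_+R_++\mathbb E_-R_-\ge\frac\varepsilon4\Big(\mathbf P_+[R_+\ge\tfrac\varepsilon4]+\mathbf P_-[R_+<\tfrac\varepsilon4]\Big)\ge\frac\varepsilon4\big(1-d_{\mathrm{TV}}(\mathbf P_+,\mathbf P_-)\big).$$

The expected regret under $Q_\pm$ is at least $\mathbb E_\pm R_\pm$. So for some $\nu$ and some sign, it is at least $\varepsilon/16=\sqrt\Gamma/256\ge\sqrt{V(\rho)}/800$. □

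It remains to construct the perturbation.

**Lemma 7** *With $\mu$, $A$, $h_0$ and $\Gamma$ as above, some random $\nu$ with finitely many values satisfies (a), (b) and (c).*

Proof: Let $\mathcal N$ be the set of $\nu$ with $\nu[g]-\nu[h_0]=1$ for some $g\in A$. We claim that for every choice of positive rates $q$, some $\nu\in\mathcal N$ has $\sum_Sq(S)I_S(\nu)<2/\Gamma$.

Suppose not. Give arrays $f=(f_S(z))$ the inner product

$$\langle f,f'\rangle=\sum_Sq(S)\sum_z\frac{f_S(z)f'_S(z)}{\mu_S(z)}.$$

For $g\in A$, the map $\nu\mapsto\nu[g]-\nu[h_0]$ is a linear functional on the subspace of arrays of marginals. By our supposition, its squared norm is at most $\Gamma/2$. Let $f$ be its representer, and set $\phi_{S,g}(z)=q(S)f_S(z)/\mu_S(z)$. Taking $\nu$ to be a point mass shows that $\sum_S\phi_{S,g}(x)=x(g)-x(h_0)$ for every $x$. For $g\notin A$, obtain the same identity using singletons. This defines a scheme with $v_\sigma(\mu,g)=\langle f,f\rangle\le\Gamma/2$ for each $g\in A$, which contradicts the definition of $\Gamma$.

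Now let $q$ be any distribution on $\mathcal S$, and apply the claim to its average with the uniform distribution. This gives $\nu\in\mathcal N$ with $\sum_Sq(S)I_S(\nu)<4/\Gamma$. The inequality is strict and the simplex is compact, so finitely many $\nu$ serve all $q$. The minimax theorem then gives a distribution on them with $\mathbb E_\nu I_S(\nu)\le4/\Gamma$ for all $S$.

Subtract from each $\nu$ the multiple of $\mu$ that makes its total mass zero. This does not increase any $I_S$. It also preserves membership in $\mathcal N$, because the experts in $A$ are tied in $\mu$. So (a) holds.

By Markov's inequality, the event $\sum_S|Y|^{|S|}I_S(\nu)\le8K/\Gamma$ has probability at least $\frac12$. Conditioning on it gives (c).

For (b), write $\psi=\nu/U$ in its Efron–Stein decomposition [10], $\psi=\sum_{S\subseteq\mathcal H}\psi^S$. The components are orthogonal in $L_2(U)$, each $\psi^S$ depends only on $x_S$, and $\mathbb E_U[\psi\mid x_S]=\sum_{S'\subseteq S}\psi^{S'}$. Here $\psi^\emptyset=0$.

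Discard the components with $S\notin\mathcal S$. Nonempty subsets of affordable sets are affordable, so all affordable marginals are unchanged, and (a) and (c) still hold. Since $\mu_S(z)\le T$,

$$\|\psi^S\|_\infty^2\le|Y|^{|S|}\,\big\|\mathbb E_U[\psi\mid x_S]\big\|_2^2=|Y|^{2|S|}\sum_z\nu_S(z)^2\le|Y|^{2|S|}\,T\,I_S(\nu).$$

By Cauchy–Schwarz,

$$\sum_{S\in\mathcal S}\|\psi^S\|_\infty\le\Big(TK\sum_S|Y|^{|S|}I_S(\nu)\Big)^{1/2}\le K\sqrt{8T/\Gamma}.\qquad\square$$

## 8 Examples

### 8.1 Two queries and spanning trees

With binary advice and zero-one loss, changing a label replaces the loss vector $x$ by $1-x$. A pool whose labels are arbitrary is therefore described by a histogram with $\rho(x)=\rho(1-x)$. Let $d_{ij}$ be the $\rho$-mass of the vectors on which experts $i$ and $j$ disagree. Let $\mathrm{MST}$ be the weight of a minimum spanning tree in this metric.

**Theorem 5** *For unit costs, $B=2$, $Y=\{0,1\}$ and any positive histogram with $\rho(x)=\rho(1-x)$,*

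$$\frac{\mathrm{MST}}{256\ln N}\le V(\rho)\le2\lceil\log_2N\rceil^2\,\mathrm{MST}.$$

Proof: All experts are tied in $\rho$, so $V=\Gamma(\rho,\mathcal H)$.

*Upper bound.* Let $m=\lceil\log_2N\rceil$. Shortcutting a tour of the spanning tree orders the experts $0,\dots,N-1$ along a path of length at most $2\,\mathrm{MST}$. Join each $i>0$ to $i-2^a$, where $2^a$ is the largest power of two dividing $i$. This gives a tree of depth at most $m$. Edges with the same $a$ span disjoint parts of the path, so the tree has weight $D\le2m\,\mathrm{MST}$.

Give edge $e$ rate $d_e/D$, and estimate $x(h)-x(0)$ by telescoping along the tree. Each edge used contributes $D$ to $v_\sigma(\rho,h)$, so $V\le mD$.

*Lower bound.* Take a scheme with $v_\sigma(\rho,h)\le V'$ for all $h$, and put $s=2x-1$. Fix experts $g$ and $h$. For $e=\{i,j\}$, the part of $\phi_{e,h}-\phi_{e,g}$ that is odd in $s$ has the form $a_e(s_i-s_j)/2+b_e(s_i+s_j)/2$. For singletons, take $i=j$ and omit the first term here and below.

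Odd and even functions are orthogonal under $\rho$. With $\bar d_{ij}=\|\rho\|-d_{ij}$, this gives

$$\sum_e\frac{a_e^2d_{ij}+b_e^2\bar d_{ij}}{q(e)}\le4V'.$$

By (1), the odd parts sum to $(s_h-s_g)/2$. This is an identity of linear forms, so it holds at every $y\in\mathbb R^N$. By Cauchy–Schwarz,

$$(y_h-y_g)^2\le4V'\sum_{e=\{i,j\}}q(e)\left[\frac{(y_i-y_j)^2}{d_{ij}}+\frac{(y_i+y_j)^2}{\bar d_{ij}}\right].\tag{5}$$

Extend the disagreement pseudometric to complemented experts $-i$, so that $d(i,-j)=\bar d_{ij}$. Suppose $k\ge2$ experts, called centers, are pairwise at distance at least $r>0$. For a center $h$, put

$$f_h(p)=\max\{0,\,1-2d(p,h)/r\},\qquad y_i=f_h(i)-f_h(-i).$$

Then $y_h=1$ and $y_g\le0$ for any other center $g$, so the left side of (5) is at least 1. Also $|y_i-y_j|\le\min\{2,4d_{ij}/r\}$ and $|y_i+y_j|\le\min\{2,4\bar d_{ij}/r\}$, so each bracket is at most $16/r$.

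The functions $f_h$ have disjoint supports, so a given bracket is nonzero for at most four centers. Summing (5) over the centers gives $k\le256V'/r$, and hence $kr\le256V$.

Now order the experts by repeatedly choosing the one farthest from those already chosen. If the $k$th is at distance $r_k$ from its predecessors, then the first $k$ are pairwise at distance at least $r_k$. Hence $\mathrm{MST}\le\sum_{k\ge2}r_k\le256V\ln N$. □

Under the assumptions of Theorem 1, the optimal regret for such a pool is thus $\sqrt{\mathrm{MST}}$, up to powers of $\log N$. Independent experts have $\mathrm{MST}$ of order $NT$, which recovers the worst-case rate.

### 8.2 Other structure, and the length of the horizon

**Small losses.** Partition the experts into $R\le2C/B$ affordable bins as in [1], and sample a bin uniformly. A leader $h$ of $\mu\le\rho$ has $v_\sigma(\mu,h)\le R\,\mu[h]\le R\min_g\rho[g]$. Hence $V(\rho)\le(2C/B)\min_g\rho[g]$, and the best expert's loss replaces $T$.

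**Hidden dependence.** Take unit costs and an integer budget $M<N$. Suppose that on a sequence with histogram $\hat\mu$, the losses of some set $S_0$ of $M-1$ experts determine all the others, through functions $f_h$ with values in $[0,1]$. For $h\in S_0$ take $f_h=x(h)$.

Query $S_0\cup\{g\}$ with $g$ uniform outside $S_0$, and use the tables

$$\phi_{S_0\cup\{g\},h}=\frac{f_h}{N-M+1}+\mathbf I[g=h]\,(x(h)-f_h).$$

The second moment is at most 1 on the sequence and at most $5N$ everywhere. So

$$V(\hat\mu+\lambda U)\le T+5N\lambda.\tag{6}$$

UBEXP benefits from this without knowing $S_0$ or the functions $f_h$, even if no two experts are close.

**Long horizons are needed.** Let $N=M^2$ and $T=\lfloor2^{(M-1)/4}\rfloor$, with $M$ large. The lower bound of [1, 19], applied with budget $M+1$, forces regret $\Omega(\sqrt{MT})$. It uses independent binary losses that are fair coins for all but one expert.

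With probability at least $1-T^{-2}$, the first $M-1$ experts show a different pattern in every round. They then determine all other losses on that sequence, so (6) applies. If the upper bound of Theorem 2 held for some algorithm with $\lambda=\mathrm{poly}(N)\sqrt{T\ln T}$, its regret would be $O(\sqrt T\log^2M)$, a contradiction.

## 9 Conclusion

For finitely many loss values and long horizons, and with the followed expert charged separately, the quantity $V$ determines the price of a query budget up to a factor $O(\log^2N)$. One algorithm pays that price without knowing the pool. Under these conditions, advance knowledge of the dependence among the experts is worth at most that factor.

We have not optimized the powers of $K$ or of $\log N$. It remains open to characterize the regret for every histogram when the followed expert must fit within exactly the same budget.

## References

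[1] K. Amin, S. Kale, G. Tesauro, and D. Turaga. Budgeted prediction with expert advice. In *AAAI*, 2015.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.

[3] O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. In *ICML*, 2012.

[4] S. Banerjee, A. Bhatt, and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

[5] T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. Preprint, 2024.

[6] Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. In *COLT*, 2018.

[7] S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In *ALT*, 2018.

[8] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

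[9] N. Cesa-Bianchi and O. Shamir. Bandit regret scaling with the effective loss range. In *ALT*, 2018.

[10] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

[11] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, and P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[13] T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In *COLT*, 2020.

[14] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[15] E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. In *ALT*, 2023.

[16] E. M. Saad, G. Blanchard, and N. Verzelen. Covariance-adaptive best arm identification. In *NeurIPS*, 2023.

[17] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NIPS*, 2014.

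[18] D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertainty Quantification*, 8(2), 2020.

[19] Y. Seldin, P. L. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*, 2014.

[20] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.

[21] T. S. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. In *NeurIPS*, 2018.

[22] A. van der Vaart. On differentiable functionals. *Annals of Statistics*, 19(1), 1991.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[24] S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.
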